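# Under Randomized ETH, Whitening Has the Optimal Approximation Exponent for Weighting a Sensing Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In compressed sensing (CS), a fixed sensing matrix with $N$ columns can be improved after sampling by a left multiplication, called weighting. We study how closely an efficient weighting can approach the best restricted condition number of order $s$. Whitening, which equalizes the nonzero singular values, is always within a factor $N/s$ of the optimum. We prove that, under the randomized exponential time hypothesis (ETH), no polynomial-time algorithm guarantees a factor $(N/s)^{1-\varepsilon}$ for any $\varepsilon>0$. This holds for binary matrices and every sparsity exponent in $[0,1)$, even if the algorithm may rescale the columns and lose any constant factor in the order. The optimum on the hard matrices is bounded independently of their size. Under a separate average-case hypothesis, a similar bound holds at order $s^{1/2+\varepsilon}$, for $s$ a small power of $N$ and an optimum at most $1+\varepsilon$. In contrast, when the optimum is below 4, a semidefinite program gives a bound independent of $N$ at orders up to $\sqrt s/6$.

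**INDEX TERMS** Compressed sensing, sensing matrix, preconditioning, restricted isometry, hardness of approximation.

## I. INTRODUCTION

Compressed sensing (CS) seeks a sparse signal $x\in\mathbb R^N$ from the linear measurements

$$Ax=y,\tag{1}$$

where $A\in\mathbb R^{m\times N}$ and $m<N$. The hardware often fixes $A$ or forces it to be binary, that is, to have entries in $\{0,1\}$. One may still replace (1) by $WAx=Wy$. We call $WA$ a *weighting* of $A$ and measure its quality as follows.

**Definition 1:** The restricted condition number of order $s$ and its optimal weighted value are

$$\kappa_s(A):=\frac{\max\|Ax\|_2^2}{\min\|Ax\|_2^2},\qquad \kappa_s^*(A):=\inf_W\kappa_s(WA).\tag{2}$$

Both extrema are over $s$-sparse unit vectors, and $W$ has any number of rows. We set $\kappa_s=\infty$ if the minimum is zero.

After a scalar normalization, the restricted isometry constant equals $(\kappa_s-1)/(\kappa_s+1)$. Thus (2) describes how well the restricted isometry property (RIP) can be restored. Restricted condition numbers also govern the standard guarantees for greedy recovery, including orthogonal matching pursuit [1], [2].

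Many methods of choosing $W$ have been proposed. Elad [3] optimized an averaged coherence. Wang and Qu [4], and Jia and Rohe [5], made the nonzero singular values equal, which we call *whitening*. Shi and Qu [6] approached the whitened matrix by repeated weighting, with fixed and binary sensing matrices in mind. Sasmal et al. [7] minimized the mutual coherence by convex programming. Each method optimizes a substitute for (2). This raises the question of whether a better efficient method could come close to $\kappa_s^*(A)$ itself.

Cahill, Chen and Wang [8] showed that a matrix with the null space property need not have a weighting with RIP. Kelner et al. [9] recovered sparse signals when an unknown subset of the rows has RIP, without computing an RIP weighting. For the ordinary condition number, nearly optimal diagonal weightings can be computed efficiently [10]. Limits of preconditioning for the Lasso were studied in [11], [12].

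It is also known that *certifying* RIP is hard [13], [14], [15], [16]. This does not settle the question, because a weighting algorithm need not certify its output. Indeed, whitening comes within a factor $N/s$ of $\kappa_s^*(A)$, although it is NP-hard even to decide whether $\kappa_s^*(A)=\infty$ [13].

In this paper, we determine the approximation exponent of the weighting problem under the randomized ETH. Theorem 1 records the $N/s$ guarantee, whose argument is essentially contained in [8]. Our main result, Theorem 2, shows that no polynomial-time method lowers the exponent, even on binary matrices with a bounded optimum. In this worst-case sense, the spectral methods of [4], [5], [6] are already optimal.

Theorem 3 treats matrices that can be weighted into an almost perfect restricted isometry, under a separate average-case hypothesis. Together with Theorem 4, it locates at order $\sqrt s$ the point where a loss depending on $N$ becomes unavoidable. These results concern the computation of a weighting. They do not assert that recovery is hard, since noiseless basis pursuit is unchanged by an invertible $W$.

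Section II collects the hypotheses and tools. Section III states the theorems, Section IV constructs the hard sensing matrices, and Section V concludes. All proofs are in the appendices.

## II. PRELIMINARIES

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for an all-ones vector. The ratio of the largest to the smallest nonzero singular value of $A$ is $\mathcal K(A)$. Note that $\kappa_s$ is nondecreasing in $s$. A vector is *balanced* if its entries sum to zero.

**Definition 2:** A *weighting algorithm* is a randomized algorithm that receives a binary matrix $A$ and an integer $s$. It returns a rational matrix $W$ and an invertible rational diagonal matrix $D$, and is judged by $WAD$.

The matrix $D$ allows for column normalization. It is granted to the algorithm but not to the optimum in (2), which strengthens our lower bounds.

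**Lemma 1 ([17, Theorem 4.6.1]):** Let $Z\in\mathbb R^{M\times d}$ have independent, mean-zero, isotropic rows whose subgaussian norms are bounded by an absolute constant. For an absolute constant $C_0$ and every $t\ge0$, with probability at least $1-2e^{-t^2}$,

$$\big|\,\|Zu\|-\sqrt M\,\big|\le C_0(\sqrt d+t)\quad\text{for all unit }u.$$

**Hypothesis 1 (randomized ETH):** For some $\beta>0$, no bounded-error randomized algorithm solves 3-SAT with $n$ variables in time $O(2^{\beta n})$.

**Lemma 2 ([18], [19]):** Under Hypothesis 1, there are $\beta>0$ and $\Delta$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{\beta n})$. Given a uniquely satisfiable 3-CNF formula with $n$ variables, each occurring in at most $\Delta$ clauses, find its satisfying assignment.

This combines two known facts. By [19], subexponential algorithms for Unique 3-SAT would refute Hypothesis 1. By [18], for every $\beta>0$, a 3-CNF formula can be rewritten in time $2^{\beta n}\mathrm{poly}(n)$ as a disjunction of at most $2^{\beta n}$ bounded-occurrence 3-CNF formulas on the same variables.

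Only Theorem 3 uses the next hypothesis.

**Hypothesis 2 (planted equal sums):** Fix any $\gamma\in(0,1)$. For even $k$, consider two distributions on binary matrices of size $\lceil k^{2-\gamma}\rceil\times k^3$.

- In the null distribution, the matrix is uniform.
- In the planted distribution, $v$ is uniform among the vectors with $k/2$ entries $1$, $k/2$ entries $-1$, and all others zero. Given $v$, the rows are independent and uniform among the binary vectors orthogonal to $v$.

Every randomized polynomial-time test distinguishes them with advantage $o(1)$.

This is a binary, noiseless analogue of negatively spiked sparse principal component analysis. For the Gaussian problem, [12] gives low-degree evidence of hardness below about $k^2$ samples. We introduce the binary version here and do not derive it from a standard assumption.

## III. THE LIMIT OF POLYNOMIAL-TIME WEIGHTING

We begin with the guarantee for spectral methods.

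**Theorem 1:** If $B$ has the same row space as $A\ne0$, then for every $s\in[N]$,

$$\kappa_s(B)\le \mathcal K(B)^2\,\frac Ns\,\kappa_s^*(A).\tag{3}$$

For rational $A$, such a weighting with $\mathcal K(B)\le2$ can be computed in polynomial time.

Appendix A contains the proof. In particular, (3) applies to every iterate of the reweighted method of [6]. The main theorem shows that its exponent is optimal.

**Theorem 2:** Assume Hypothesis 1. Fix $\varepsilon\in(0,1/2)$, $\theta\in[0,1)$, $C\ge1$, and a polynomial-time weighting algorithm. There are a constant $K$ and a sequence of inputs $(A,s)$, with $A\in\{0,1\}^{m\times N}$ and $N\to\infty$, such that

$$s=N^{\theta+o(1)},\qquad m=o(N),\qquad m=O(N/s+s\log N),\qquad \kappa_s^*(A)\le K,$$

and, with probability at least $1-\varepsilon$, the output satisfies

$$\kappa_{\lfloor s/C\rfloor}(WAD)>(N/s)^{1-\varepsilon}.\tag{4}$$

The constant $K$ and the implied constants depend on $\varepsilon,\theta,C$ and the exponent of the running time.

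Appendix E contains the proof. Since $N/s\to\infty$, applying the theorem with $\varepsilon/2$ rules out the approximation factor $(N/s)^{1-\varepsilon}$.

Our constant $K$ is large. Under Hypothesis 2, it can be replaced by $1+\varepsilon$, and the algorithm may lose almost a square root in the order.

**Theorem 3:** Assume Hypothesis 2. Fix $\varepsilon\in(0,1/2)$ and a polynomial-time weighting algorithm. There is a sequence of binary inputs $(A,s)$ with $N\to\infty$, $N^{\Omega(1)}\le s\le N^\varepsilon$ and $\kappa_s^*(A)\le1+\varepsilon$ such that, with probability at least $1-\varepsilon$,

$$\kappa_{\lceil s^{1/2+\varepsilon}\rceil}(WAD)>N^{1-\varepsilon}.\tag{5}$$

Appendix F contains the proof. The next theorem, proved in Appendix G, shows that the exponent $1/2$ in (5) cannot be lowered.

**Theorem 4:** Given a rational matrix $A$ and an integer $s$ with $\kappa_s^*(A)<4$, one can compute in polynomial time a matrix $W$ such that $\kappa_k(WA)\le80k^2$ for all $1\le k\le\sqrt s/6$.

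## IV. CONSTRUCTION OF THE HARD SENSING MATRICES

We join many small blocks, exactly one of which has a sparse null vector. Each block receives additional rows that would repair it, but these rows also touch all the other blocks. Repairing one block is harmless, whereas repairing most of them makes the columns long and highly correlated. A good weighting must therefore reveal information about which block is defective.

### A. FROM FORMULAS TO BLOCKS

**Lemma 3:** Fix integers $\Delta,r\ge1$ and $c\ge2$, and put

$$q=6400c^2,\qquad k=(2q)^r,\qquad s_0=(5q/2)^r.$$

There is a constant $K_0$ with the following property. Let $\varphi$ be a 3-CNF formula with $n$ variables, each in at most $\Delta$ clauses, with $n$ large. After a random choice that succeeds with probability $1-o(1)$, every partial assignment $\pi$ determines a binary matrix $\Phi_\pi$ such that:

1. If $\pi$ extends to a satisfying assignment, then $\ker\Phi_\pi$ contains a nonzero balanced $k$-sparse vector.
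2. Otherwise, $\kappa_{s_0}(\Phi_\pi)\le K_0$.

These matrices have a common number $\ell=\Theta(2^{2r\Delta n/c})$ of columns and at most $2r\ell$ rows. They are computable in time polynomial in $\ell$, with an absolute exponent.

The proof, in Appendix B, uses row–column consistency, as in [20], and tensor amplification of minimum distance, as in [21]. It also uses the rigidity of small sets under generic projections, which is known in discrete tomography [22].

### B. COUPLING THE BLOCKS

Let $\Phi_1,\dots,\Phi_R$ be binary matrices with $\ell$ columns, and let $w$ be a positive integer. The parameters are

$$J=\lceil 8(2C_0+2)^2/\varepsilon\rceil,\qquad p=\text{the least prime}\ge 32J\ell^2w^2/\varepsilon,$$
$$R=2p^{\lceil6/\varepsilon\rceil},\qquad d=\ell wp.\tag{6}$$

Let $\Psi$ be the following $wp\times p^3$ matrix of DeVore's type [23]. Its columns $\psi_f$ are indexed by the polynomials $f$ of degree at most 2 over $\mathbb F_p$, and $\psi_f$ has ones in the rows $(t,f(t))$, $t\in[w]$. Distinct columns share at most two ones. By Gershgorin's theorem,

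$$\big|\,w^{-1}\|\Psi z\|^2-\|z\|^2\big|\le (2s_0/w)\|z\|^2\quad\text{for }s_0\text{-sparse }z.\tag{7}$$

The polynomials split into $p^2$ classes $\{f+a:a\in\mathbb F_p\}$, and the columns in each class sum to $\mathbf 1$. Since $2Jd\le p^2$, we can fix distinct classes $\mathcal F(\rho,j,\sigma)$ for $\rho\in[d]$, $j\in[J]$ and $\sigma=\pm1$.

For $h\in[R]$ and $j\in[J]$, draw independent uniform sign vectors $\xi_{h,j}\in\{\pm1\}^R$, and then set $\xi_{h,j}(h)=0$.

We define a binary matrix $E$ with rows $(g,\rho)\in[R]\times[d]$ and columns $(h,i,f)$, where $h\in[R]$ and $i\in[\ell]$.

- The block with $g=h$ is $I_\ell\otimes\Psi$.
- For $g\ne h$, the entry is 1 exactly when $f\in\mathcal F(\rho,j,\xi_{h,j}(g))$ for some $j$.

In each off-diagonal block, a column has at most one nonzero entry and does not depend on $i$. The coupled sensing matrix is

$$A_0=\begin{pmatrix}\mathbf 1^T\\ \operatorname{diag}(\Phi_1\otimes\Psi,\dots,\Phi_R\otimes\Psi)\\ E\end{pmatrix}.\tag{8}$$

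It has $N_0=R\ell p^3$ columns.

Given $W$, let $U$ consist of the columns of $W$ that multiply $E$. Write $U=(U_1,\dots,U_R)$ according to the row blocks of $E$, and put

$$\nu_h=\sum_{\rho,j}\|U(\xi_{h,j}\otimes e_\rho)\|^2.$$

We associate with $W$ the list

$$\mathcal L(W)=\Big\{h:\|U_h\|_F^2\ge\frac{8\|U\|_F^2}{\varepsilon R}\Big\}\cup\big\{h:\nu_h<\|U\|_F^2\big\},\tag{9}$$

with $\mathcal L(W)=\emptyset$ if $U=0$.

**Lemma 4:** With probability $1-o(1)$ over the signs as $R\to\infty$, the following hold for all blocks, all orders $s_0,k\le\ell$, all $h^*\in[R]$ and all $W$.

1. If $\tau:=\sqrt{s_0/w}\le1/4$ and $\kappa^*_{s_0}(\Phi_h)\le K_0$ for every $h\ne h^*$, then
$$\kappa^*_{s_0}(A_0)\le K_0\Big(\frac{1+2\tau}{1-2\tau}\Big)^2.$$
2. $|\mathcal L(W)|\le\varepsilon R/4$.
3. Suppose that $\ker\Phi_{h^*}$ contains a nonzero balanced $k$-sparse vector. If $\kappa_k(WA_0D)\le N_0^{1-\varepsilon}$ for some invertible diagonal $D$, then $h^*\in\mathcal L(W)$.

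Appendix C contains the proof.

### C. RAISING THE SPARSITY

Let $L$ be even, and put $N=N_0L$, $s=s_0L/2$ and $M=\lceil C_1s\log N\rceil$, where $C_1$ is a large absolute constant. Split the $N$ coordinates into $N_0$ groups of size $L$. Let $\Gamma$ have $M$ independent binary rows, each uniform subject to having exactly $L/2$ ones in every group. Define

$$A=\begin{pmatrix}A_0\otimes\mathbf 1_L^T\\ \Gamma\end{pmatrix}.\tag{10}$$

**Lemma 5:** The following statements hold.

1. With probability $1-o(1)$ over $\Gamma$, every $A_0$ of the form (8) with $\kappa^*_{s_0}(A_0)<K_1$ gives $\kappa_s^*(A)\le(21K_1s_0)^2$.
2. From $W$ one can compute $W_0$ in polynomial time such that, for every invertible diagonal $D$, some invertible diagonal $D_0$ satisfies $\kappa_k(W_0A_0D_0)\le\kappa_{kL}(WAD)$.

Appendix D contains the proof.

Algorithm 1 combines the three constructions. Its pruning of a search tree is a classical idea from the study of membership-comparable sets [24].

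**Algorithm 1: Solving a formula with a weighting algorithm**

*Input:* a uniquely satisfiable formula $\varphi$ with $n$ variables.

*Initialization:* make the random choices of Lemmas 3–5, and start with the empty partial assignment.

*Iteration:* for each variable in turn:

1. Extend each retained assignment in both ways and form its block $\Phi_\pi$. Add copies of $I_\ell$ until there are $R$ blocks.
2. Form $A$ by (8) and (10).
3. Run the weighting algorithm on $(A,s)$ independently $\lceil4\varepsilon^{-2}\ln n\rceil$ times, and compute $\mathcal L(W_0)$ each time.
4. Retain the assignments whose indices occur in at least an $\varepsilon/2$ fraction of the lists. Abort if more than $R/2$ remain.

*Output:* a retained assignment that satisfies $\varphi$, if there is one.

## V. CONCLUSION

We have shown that whitening approximates the optimal restricted condition number within a factor $N/s$, and that under the randomized ETH no polynomial-time weighting improves the exponent. The obstruction already occurs for binary matrices and survives column normalization. Under this hypothesis, a polynomially stronger guarantee must use further structure of the matrix or give up more than a constant factor in the order.

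Our results concern the worst case and do not exclude better methods for particular random ensembles. It remains open whether the bound $K$ in Theorem 2 can be replaced by $1+\varepsilon$ under Hypothesis 1 alone.

## APPENDIX A: PROOF OF THEOREM 1

Let $G$ be a weighting of $A$ with $\kappa_s(G)<\infty$, scaled so that $1\le\|Gx\|^2\le\kappa_s(G)$ on $s$-sparse unit vectors. For any $z$, let $z_S$ be its restriction to a uniform $s$-subset $S$ of $[N]$. By convexity,

$$(s/N)^2\|Gz\|^2=\|\mathbb E\,Gz_S\|^2\le\mathbb E\|Gz_S\|^2\le\kappa_s(G)(s/N)\|z\|^2.$$

Let $P$ be the orthogonal projection onto the row space of $A$. Since $G=GP$, every $s$-sparse unit vector satisfies

$$1\le\|GPx\|^2\le(N/s)\kappa_s(G)\|Px\|^2.$$

Also $\sigma_{\min}(B)\|Px\|\le\|Bx\|\le\sigma_{\max}(B)$, where $\sigma_{\min}$ is the smallest nonzero singular value. Taking the infimum over $G$ gives (3).

For rational $A$, apply exact Gram–Schmidt orthogonalization to the rows and delete the zero rows. Scale each remaining row by a power of two so that its norm lies in $[1,2]$. The resulting matrix $\hat A$ has $\mathcal K(\hat A)\le2$. ∎

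## APPENDIX B: PROOF OF LEMMA 3

*Step 1: encoding the formula.* Partition the variables into $c$ groups and the clauses into $c$ groups, independently and uniformly. Let $V_{ij}$ be the set of variables of group $i$ that occur in clause group $j$. The number of such occurrences has mean at most $\Delta n/c^2$. Its variance is $O(n)$, because each occurrence shares a variable or clause with $O(1)$ others. Thus, with probability $1-o(1)$,

$$|V_{ij}|\le b:=\lceil2\Delta n/c^2\rceil\quad\text{for all }i,j.$$

Let $\mathbb F$ be the field of size $2^b$, and encode the assignments to each $V_{ij}$ injectively in $\mathbb F$.

A vector in $\mathbb F^c$ is *admissible for row $i$* if it encodes the restrictions to $V_{i1},\dots,V_{ic}$ of one assignment to variable group $i$ that agrees with $\pi$. It is *admissible for column $j$* if it encodes assignments to $V_{1j},\dots,V_{cj}$ that satisfy clause group $j$. Then $\pi$ extends to a satisfying assignment exactly when some $Z\in\mathbb F^{c\times c}$ has all its rows and columns admissible.

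*Step 2: generic directions.* Let $\alpha_1,\dots,\alpha_c$ be the standard basis of $\mathbb F^c$, and draw $\alpha_{c+1},\dots,\alpha_q$ independently and uniformly. Say that $u$ *collapses* $P\subseteq\mathbb F^c$ if $a\mapsto\langle a,\alpha_u\rangle$ is not injective on $P$.

A random direction collapses a fixed set of size $j$ with probability at most $j^2/|\mathbb F|$. Moreover,

$$\sum_{j=1}^{5q}|\mathbb F|^{cj}\,2^q\,(j^2/|\mathbb F|)^{cj+1}=O(1/|\mathbb F|).$$

Hence, with probability $1-o(1)$,

$$\text{every }P\text{ with }|P|\le5q\text{ is collapsed by at most }c|P|+c\text{ indices.}\tag{11}$$

Assume (11). Applying it to $P=\{0,a\}$ shows that any $q/2$ of the directions span $\mathbb F^c$.

For $x:\mathbb F^c\to\mathbb R$, define its projections by

$$(T_ux)(z)=\sum_{a:\langle a,\alpha_u\rangle=z}x(a),\qquad z\in\mathbb F.$$

We claim that if the support $P$ of $x$ has size $j\in[1,5q]$, then fewer than $q/4$ projections vanish.

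If $T_ux=0$, every level set of $\langle\cdot,\alpha_u\rangle$ that meets $P$ contains at least two of its points. So $P$ contains at least $j/3$ disjoint pairs collapsed by $u$. Keep each point of $P$ independently with probability $j^{-1/2}$. Then $u$ collapses the retained set with probability at least $1-e^{-1/3}>1/4$. Taking expectations in (11), the number of vanishing projections is at most

$$4(c\sqrt j+c)\le8c\sqrt{5q}<q/4,$$

which proves the claim.

*Step 3: the basic matrix.* The unknowns are $2q$ functions $x_t,y_u:\mathbb F^c\to\mathbb R$, with $t,u\in[q]$. Let $\Theta$ be the binary matrix of the equations

$$T_ux_t+T_ty_u=0\qquad(t,u\in[q]),\tag{12}$$

together with $x_i(a)=0$ if $a$ is inadmissible for row $i$, and $y_j(a)=0$ if $a$ is inadmissible for column $j$, where $i,j\le c$.

For $Z\in\mathbb F^{c\times c}$, define $v_Z$ by letting $x_t$ be the indicator of $Z^T\alpha_t$ and $y_u$ be minus the indicator of $Z\alpha_u$. This vector is balanced, has $2q$ nonzero entries, and satisfies (12). It lies in $\ker\Theta$ exactly when all rows and columns of $Z$ are admissible.

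The claim of Step 2, applied to one side and then to the other, gives the following fact.

> (∗) A nonzero solution of (12) with at most $5q$ nonzero entries has more than $3q/4$ nonzero functions on each side.

Now let $0\ne v\in\ker\Theta$ have at most $5q/2$ nonzero entries. Summing (12) over $z$ shows that all $x_t$ have a common sum $\sigma$, and all $y_u$ have sum $-\sigma$. If $\sigma=0$, each nonzero function has at least two nonzero entries, so (∗) gives more than $3q$ in total. Therefore $\sigma\ne0$.

All $2q$ functions are thus nonzero, and at least $q/2$ on each side are supported on one point. Denote these points by $a_t$ and $b_u$. By (12),

$$\langle a_t,\alpha_u\rangle=\langle\alpha_t,b_u\rangle$$

for all such $t,u$. Choose a basis among these $\alpha_u$, and define $Z$ on it by $Z\alpha_u=b_u$. The displayed identities give $a_t=Z^T\alpha_t$ for every such $t$.

Consequently, $v-\sigma v_Z$ solves (12), has at most $9q/2$ nonzero entries, and has at least $q/2$ zero functions on the first side. By (∗), $v=\sigma v_Z$. Hence $Z$ is admissible and $\pi$ extends to a satisfying assignment.

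*Step 4: amplification.* Let $\Phi_\pi$ be the stack of the $r$ matrices $I\otimes\cdots\otimes\Theta\otimes\cdots\otimes I$, each with $r$ factors. It has $\ell=(2q|\mathbb F|^c)^r$ columns, at most $2r\ell$ rows for large $n$, and kernel $(\ker\Theta)^{\otimes r}$. If $\pi$ extends, then $v_Z^{\otimes r}$ proves part 1.

Otherwise, each nonzero axis-parallel fiber of a kernel vector has more than $5q/2$ nonzero entries. By induction on $r$, every nonzero kernel vector has more than $s_0$ nonzero entries.

The Gram matrix of any $s_0$ columns is therefore a positive definite integer matrix, so its determinant is at least 1. Each column has at most $r(q+1)$ ones, so all eigenvalues are at most $\Lambda=s_0r(q+1)$. They are then at least $\Lambda^{1-s_0}$. This proves part 2 with $K_0=\Lambda^{s_0}$. ∎

## APPENDIX C: PROOF OF LEMMA 4

*Part 1.* Fix $K'>K_0$. For $h\ne h^*$, choose a weighting $G_h$ of $\Phi_h$ with $1\le\|G_hx\|^2\le K'$ on $s_0$-sparse unit vectors, and put $G_{h^*}=I_\ell$. Let $B$ consist of the rows $G_h\otimes\Psi$ on block $h$, for $h\ne h^*$, and row block $h^*$ of $E$, all divided by $\sqrt w$. This is a weighting of $A_0$. Up to the order of the rows,

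$$B=w^{-1/2}\operatorname{diag}(G_1\otimes\Psi,\dots,G_R\otimes\Psi)+H,$$

where each column of $H$ has norm at most $w^{-1/2}$.

Let $x$ be an $s_0$-sparse unit vector, and view its blocks as matrices $X_h\in\mathbb R^{\ell\times p^3}$. The rows of $X_h$ and the columns of $X_h\Psi^T$ are $s_0$-sparse. Thus (7) gives

$$1-2\tau^2\le w^{-1}\sum_h\|G_hX_h\Psi^T\|_F^2\le K'(1+2\tau^2).$$

Also $\|Hx\|\le\|x\|_1/\sqrt w\le\tau$. Hence $1-2\tau\le\|Bx\|\le\sqrt{K'}(1+2\tau)$. Letting $K'\downarrow K_0$ proves part 1.

*Part 2.* Fix $\mathcal H\subseteq[R]$ with $|\mathcal H|\ge\varepsilon R/8$, and form the matrix with rows $\xi_{h,j}$, $h\in\mathcal H$, $j\in[J]$. Setting the entries $\xi_{h,j}(h)$ to zero changed this matrix by $\sqrt J\le\sqrt R$ in operator norm. By Lemma 1 with $t=\sqrt R$, its least singular value is at least

$$\sqrt{\varepsilon JR/8}-(2C_0+1)\sqrt R\ge\sqrt R,$$

except with probability $2e^{-R}$. Since $2^{R+1}e^{-R}\to0$, we may assume this for all such $\mathcal H$.

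Apply this bound to each row of $U$, separately for each $\rho$. Summing gives

$$\sum_{h\in\mathcal H}\nu_h\ge R\|U\|_F^2.$$

So the second set in (9) has fewer than $\varepsilon R/8$ elements. The first has at most $\varepsilon R/8$ elements, because $\sum_h\|U_h\|_F^2=\|U\|_F^2$.

*Part 3.* We use an inequality that does not involve the values of $D$. If $\kappa_k(BD)<\infty$, then for every $k$-sparse $x$ and every coordinate $a$,

$$x_a^2\,\|Be_a\|^2\le\kappa_k(BD)\,\|Bx\|^2.\tag{13}$$

To see this, use $e_a$ for the maximum in (2) and $D^{-1}x/\|D^{-1}x\|$ for the minimum, and note that $\|D^{-1}x\|\ge|x_a/D_{aa}|$.

Let $v$ be the given null vector of $\Phi_{h^*}$, scaled so that $v_i=\|v\|_\infty=1$ for some $i$. Let $x^f$ equal $v\otimes e_f$ in block $h^*$ and zero elsewhere. The first two parts of (8) vanish on $x^f$. So do the off-diagonal blocks of $E$, because $v$ is balanced. Therefore, for every $f$,

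$$\|WA_0x^f\|^2=\|U_{h^*}(v\otimes\psi_f)\|^2\le\ell w\,\|U_{h^*}\|_F^2.\tag{14}$$

Since $\kappa_k(WA_0D)$ is finite, it follows that $U\ne0$.

Suppose that $h^*\notin\mathcal L(W)$. Then $\nu_{h^*}\ge\|U\|_F^2$, so some $\rho,j$ satisfy

$$\|U(\xi_{h^*,j}\otimes e_\rho)\|^2\ge\frac{\|U\|_F^2}{dJ}.$$

Consider

$$z=\frac1p\sum_{f\in\mathcal F(\rho,j,1)}e_{(h^*,i,f)}-\frac1p\sum_{f\in\mathcal F(\rho,j,-1)}e_{(h^*,i,f)}.$$

The two classes have equal sizes and equal column sums in $\Psi$. Thus the first two parts of (8) and the diagonal blocks of $E$ vanish on $z$. The off-diagonal blocks give $Ez=\xi_{h^*,j}\otimes e_\rho$. Since $\|z\|_1=2$, some $f$ satisfies

$$\|WA_0e_{(h^*,i,f)}\|^2\ge\frac{\|U\|_F^2}{4dJ}.\tag{15}$$

We also have $\|U_{h^*}\|_F^2<8\|U\|_F^2/(\varepsilon R)$. Applying (13) to $x^f$, and using (14), (15) and (6), yields

$$\kappa_k(WA_0D)>\frac{\varepsilon R}{32J\ell^2w^2p}\ge\frac R{p^2}.$$

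But $R^\varepsilon\ge p^6$ and $\ell\le p$, so $N_0^{1-\varepsilon}\le R^{1-\varepsilon}p^4\le R/p^2$. This contradicts the assumption of part 3. ∎

## APPENDIX D: PROOF OF LEMMA 5

*Part 1.* View a vector in $\mathbb R^N$ as a matrix $X\in\mathbb R^{N_0\times L}$, and put

$$x=X\mathbf 1/\sqrt L,\qquad Y=X-x\mathbf 1^T/\sqrt L.$$

The row space of $A$ contains $\mathbf 1^T$, so it contains the rows of the sign matrix $S=2\Gamma-\mathbf 1\mathbf 1^T$. Moreover, $SX=SY$.

After multiplication by $\sqrt{(L-1)/L}$, the rows of $S$ are isotropic on the space of matrices with zero row sums. They are also uniformly subgaussian. Indeed, a uniform balanced sign vector can be generated by a random perfect matching followed by an independent choice of opposite signs on each pair. Hoeffding's inequality applies conditionally on the matchings.

For a fixed support of size $s$, the matrices $Y$ form a space of dimension at most $s$. Apply Lemma 1 with $t=\sqrt{2s\ln N}$ and take a union bound over the supports. With probability at least $1-2N^{-s}$, a scalar multiple $\tilde S$ of $S$ satisfies

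$$\tfrac12\|Y\|_F\le\|\tilde SX\|\le\tfrac32\|Y\|_F$$

for every $s$-sparse $X$.

Choose a weighting $B$ of $A_0$ with $1\le\|Bz\|^2\le K_1$ on $s_0$-sparse unit vectors. Then $GX=(Bx,\tilde SX)$ defines a weighting $G$ of $A$.

Let $X$ be $s$-sparse, with $n_j$ nonzero entries in row $X_j$. By the Cauchy–Schwarz inequality,

$$|x_j|\le\sqrt{n_j/L}\,\|X_j\|.\tag{16}$$

Thus $\|x\|_1\le\sqrt{s_0}\|X\|_F$, and $\|GX\|\le3\sqrt{K_1s_0}\,\|X\|_F$.

Write $x=x'+x''$, where $x'$ keeps the coordinates with $n_j>L/2$. Then $x'$ is $s_0$-sparse. On the other coordinates, (16) and $\|X_j\|^2=x_j^2+\|Y_j\|^2$ give $\|X_j\|^2\le2\|Y_j\|^2$. Using (16) again, $\|x''\|_1\le\sqrt{s_0}\|Y\|_F$. Since $\|x'\|\le\|Bx\|+\sqrt{K_1}\|x''\|_1$, we obtain

$$\|X\|_F\le\|x'\|+\|x''\|_1+\|Y\|_F\le\|Bx\|+3\sqrt{K_1s_0}\,\|Y\|_F\le7\sqrt{K_1s_0}\,\|GX\|.$$

Hence $\kappa_s(G)\le(21K_1s_0)^2$.

*Part 2.* We have

$$A(z\otimes\mathbf 1_L)=\begin{pmatrix}LA_0z\\ (L/2)(\mathbf 1^Tz)\mathbf 1_M\end{pmatrix}.$$

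Since $\mathbf 1^T$ is the first row of $A_0$, this equals $TA_0z$ for an explicit matrix $T$. Put $W_0=WT$, and define $D_0$ by

$$(D_0)_{jj}^{-2}=\sum_{l=1}^L D_{(j,l),(j,l)}^{-2}.$$

The map $z\mapsto D^{-1}(D_0z\otimes\mathbf 1_L)$ is an isometry that takes $k$-sparse vectors to $kL$-sparse vectors. Its composition with $WAD$ is $W_0A_0D_0$, which proves the inequality. ∎

## APPENDIX E: PROOF OF THEOREM 2

Take $\beta,\Delta$ from Lemma 2, and choose $r$ with $(5/4)^r\ge2C$. For a constant $c$ specified below, use Lemma 3 and set

$$w=16s_0,\qquad L=2\lceil N_0^{\theta/(1-\theta)}\rceil.$$

Then

$$kL\le\lfloor s/C\rfloor,\qquad N/s=2N_0/s_0\le N_0,\qquad s=N^{\theta+o(1)}.\tag{17}$$

The matrix $A_0$ has at most $1+(2r+1)R\ell wp=o(N_0)$ rows. Hence $m=o(N)$ and $m=O(N/s+s\log N)$.

By (6), Algorithm 1 runs in time $O(\ell^a)$, where $a$ depends only on $\varepsilon$, $\theta$ and the exponent of the weighting algorithm. Since $\ell=O(2^{2r\Delta n/c})$, we can fix $c$ so that this time is $O(2^{\beta n})$.

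Let $\mathcal I_n$ be the set of inputs $(A,s)$ that steps 1 and 2 can form from a formula with $n$ variables, when the initial random choices succeed and exactly one listed assignment extends to a solution. Lemma 3 and Lemma 4(1) give $\kappa^*_{s_0}(A_0)\le9K_0$. By Lemma 5(1), every input in $\mathcal I_n$ satisfies

$$\kappa_s^*(A)\le K:=(210K_0s_0)^2.$$

Suppose that, for all large $n$ and all inputs in $\mathcal I_n$, inequality (4) fails with probability greater than $\varepsilon$. Run Algorithm 1 on a uniquely satisfiable formula as in Lemma 2. The initial random choices succeed with probability $1-o(1)$, and we condition on this event.

Consider a round that starts with the prefix of the solution retained. Exactly one listed extension, with index $h^*$, is again such a prefix, so $(A,s)\in\mathcal I_n$. Whenever (4) fails, (17) and Lemma 5(2) give

$$\kappa_k(W_0A_0D_0)\le N_0^{1-\varepsilon}.$$

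Lemma 4(3) then gives $h^*\in\mathcal L(W_0)$. By Hoeffding's inequality, $h^*$ is retained except with probability $n^{-2}$. By Lemma 4(2), at most $(\varepsilon R/4)/(\varepsilon/2)=R/2$ indices are retained, so the algorithm does not abort.

After $n$ rounds, the solution is found with probability $1-o(1)$, contradicting Lemma 2. Thus, for infinitely many $n$, some input in $\mathcal I_n$ satisfies (4) with probability at least $1-\varepsilon$. ∎

## APPENDIX F: PROOF OF THEOREM 3

Choose $\gamma\in(0,1/2)$ with $1/(2-2\gamma)<1/2+\varepsilon$. For even $k$, put

$$\ell=k^3,\qquad s=s_0=\lceil k^{2-2\gamma}\rceil,\qquad w=s^2.$$

We use $A=A_0$ from (8), so $N=N_0$ is polynomial in $k$. We have $k\le s^{1/2+\varepsilon}$ and $s\le p\le N^\varepsilon$.

Given a challenge matrix from Hypothesis 2, place it at a uniform position $h^*\in[R]$. Fill the other positions with independent null matrices, and append an all-ones row to every block. Run the weighting algorithm on $(A,s)$, and report "planted" exactly when $h^*\in\mathcal L(W)$. This test takes polynomial time.

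For a null challenge, $h^*$ is independent of the blocks and of the list. By Lemma 4(2), the test reports "planted" with probability at most $\varepsilon/4+o(1)$.

Now let the challenge be planted. Each null block, with its all-ones row, has a weighting with $\lceil k^{2-\gamma}\rceil$ rows of independent signs. Apply Lemma 1 to every set of $s$ columns with $t=\sqrt{2s\ln\ell}$. Since $s\log\ell=o(k^{2-\gamma})$, all the null blocks satisfy $\kappa_s^*\le1+o(1)$, except with probability $2R\ell^{-s}=o(1)$. By Lemma 4(1), $\kappa_s^*(A)\le1+\varepsilon$ with probability $1-o(1)$.

Suppose that, for all large even $k$, (5) fails with probability greater than $\varepsilon$ on every such input. The planted vector is balanced and $k$-sparse. By Lemma 4(3), the test then reports "planted" with probability at least $\varepsilon-o(1)$. This contradicts Hypothesis 2. ∎

## APPENDIX G: PROOF OF THEOREM 4

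The proof uses coordinatewise certificates of the kind appearing in [25] and [12].

Take $\hat A$ from Appendix A. Choose $W_*$ so that $B=W_*\hat A$ satisfies $1\le\|Bx\|\le2$ on $s$-sparse unit vectors. Split an arbitrary $x$ into pieces $x^0,x^1,\dots$ of at most $s$ coordinates, filled in order of decreasing magnitude. Then $\sum_{j\ge1}\|x^j\|\le\|x\|_1/\sqrt s$, so

$$\|x\|_\infty\le\|Bx^0\|\le\|Bx\|+2\|x\|_1/\sqrt s.$$

The right side is the support function of the compact convex set

$$\{B^Tz+u:\|z\|\le1,\ \|u\|_\infty\le2/\sqrt s\}.$$

This set therefore contains every $e_i$. Write $e_i=B^Tz_i+u_i$ accordingly, and put $g_i^*=W_*^Tz_i$ and $Y_*=W_*^TW_*$.

Consider the following constraints on a symmetric matrix $Y$ and vectors $g_1,\dots,g_N$:

$$Y\succeq g_ig_i^T,\qquad(\hat A^TY\hat A)_{ii}\le5,\qquad s\|e_i-\hat A^Tg_i\|_\infty^2\le9\qquad(i\in[N]).\tag{18}$$

By Schur complements, this is a semidefinite program. Since $I\preceq\hat A\hat A^T\preceq4I$, the point $(Y_*+I/8,(g_i^*))$ is feasible, together with a ball of radius $1/\mathrm{poly}(N)$ around it. Every feasible point has $\|g_i\|^2\le\operatorname{tr}Y\le5N$. Hence the ellipsoid method [26] finds a rational solution in polynomial time.

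Compute an exact $LDL^T$ factorization of $Y$, and round the square roots of the nonzero pivots up to powers of two. This gives a rational $V$ with $Y\preceq V^TV\preceq4Y$. Put $G=V\hat A$, which is a weighting of $A$.

For $k$-sparse $x$ with $k\le\sqrt s/6$, (18) gives

$$|x_i|\le\|Gx\|+3\|x\|_1/\sqrt s\le\|Gx\|+\tfrac12\|x\|_\infty.$$

Thus $\|Gx\|^2\ge\|x\|^2/(4k)$. The columns of $G$ have squared norm at most 20, so $\|Gx\|^2\le20k\|x\|^2$. Therefore $\kappa_k(G)\le80k^2$. ∎
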